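\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{hyperref}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\gh}{\hat{\mathbf{g}}}
\newcommand{\gc}{\tilde{\mathbf{g}}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\title{Adapting to Unknown Strong Convexity:\\ Paying for the Average Gradient instead of the Largest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent tuned to the strong convexity parameter $\lambda$ has regret at most $S_T/(2\lambda)$, where $S_T=\sum_t\|\g_t\|^2/t$. The known logarithmic bounds for unknown $\lambda$ scale instead with the largest squared gradient norm. We give an algorithm that needs neither $\lambda$, nor the gradient bound $G$, nor the horizon, and has regret $O\big((S_T+G^2\ln(1+\rho\ln(eT)))/\lambda+GD\big)$ on a domain of diameter $D$. Here $\rho\le1$ measures how dense the large gradients are in time. The bound is always $O(G^2\ln(eT)/\lambda)$, and it can be polynomially smaller than earlier bounds when gradients are sparse. A matching lower bound shows that deterministic algorithms cannot avoid the term containing $\rho$. The same algorithm has $O(\log T)$ expected regret under unbounded gradient noise with a finite moment of any order above two.
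\end{abstract}

\section{Introduction}

Online convex optimization is a repeated game on a convex set $C\subseteq\mathbb{R}^d$. Round $t$ has three steps:
\begin{itemize}
\item the learner commits to a point $\x_t\in C$;
\item an adversary answers with a convex loss $f_t$;
\item the learner pays $f_t(\x_t)$ and is shown $\g_t=\nabla f_t(\x_t)$.
\end{itemize}
Performance is measured by the regret
$$R_T=\sum_{t=1}^Tf_t(\x_t)-\min_{\uu\in C}\sum_{t=1}^Tf_t(\uu).$$
For $\lambda$-strongly convex losses, the standard analysis of online gradient descent (OGD) with step size $1/(\lambda t)$ gives $R_T\le\frac1{2\lambda}\sum_t\|\g_t\|^2/t$ \cite{hak}. This sum depends on the average size of the gradients, so a rare large gradient costs little.

Gouda, Naveed and Kamath \cite{source} sought a method that benefits from sparse gradients without knowing $\lambda$, and stated an $O(d\log T)$ bound for it. Their bound has the factor $G^2/\lambda$, where $G$ bounds the gradient norms. The dimension-free $O(\log T)$ bounds have this factor too \cite{maler,usc}. At best, $G$ is replaced by the largest observed norm \cite{yang}.

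We replace the largest squared norm by an average. Let $M_T$ be the largest running mean of $\|\g_t\|^2$, with a small correction given in Definition 2. It always satisfies $M_T\le G^2$, and $\rho=M_T/G^2$ is the density mentioned in the abstract. Theorem 1 implies
\begin{equation}\label{eq:intro}
R_T=O\left(\frac1\lambda\sum_{t=1}^T\frac{\|\g_t\|^2}{t}+\frac{G^2}{\lambda}\ln\Big(1+\frac{M_T\ln(eT)}{G^2}\Big)+GD\right)
=O\left(\frac{M_T\ln(eT)}{\lambda}+GD\right).
\end{equation}
The first term is the bound of tuned OGD. Theorem 2 shows that the second term is the price of not knowing $\lambda$, for all densities between $T^{-1+\varepsilon}$ and a constant. Theorem 3 extends logarithmic regret to unbounded noisy gradients.

\section{Related Work}

Adagrad \cite{adagrad} and its strongly convex variant SC-Adagrad \cite{scadagrad} use one step size per coordinate. With knowledge of $\lambda$, they obtain a sum over coordinates of logarithms of accumulated squared gradients. In the worst case the optimal order is $G^2\log T/\lambda$ \cite{abernethy}.

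Universal algorithms remove the need to know the curvature. MetaGrad \cite{metagrad} aggregates a grid of learning rates and obtains $O(d\log T)$. Maler \cite{maler} removes the factor $d$, and \cite{source} runs SC-Adagrad experts under the same kind of master. The master of Zhang et al.\ \cite{usc} inherits the bound of any expert, including tuned OGD, but adds a term of order $(G^2/\lambda+GD)\log\log T$. This term does not shrink when gradients are sparse. For smooth losses there are also gradient-variation bounds \cite{unigrad}, which are not comparable with ours.

Recent methods avoid the grid \cite{asgari,yang}. The closest result to ours is Theorem 3 of Yang et al.\ \cite{yang}. It gives $O((G_T^2/\lambda+G_TD)\log T)$, where $G_T$ is the largest observed gradient norm. Our Theorem 1 implies this bound. Their algorithm also handles convex and exp-concave losses and does not need $D$, whereas we treat only strongly convex losses and use $D$. Under noisy gradients, Liu \cite{liu} analyzes OGD with known $\lambda$. Moulin et al.\ \cite{moulin} point out, for prediction with experts, that terms containing the largest observed loss can dominate the regret under heavy tails.

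Our algorithm builds on several known ideas. Adding the output of a coin-betting learner \cite{coin} to an average of past iterates is due to Cutkosky and Orabona \cite{blackbox}, following \cite{boahen}. It gives $O(\log^2T)$ regret. Adding the outputs of two learners comes from \cite{combining}, gradient clipping from \cite{hints}, and our treatment of the constraint from \cite{constraint}. The bettor's account is a Prod weight \cite{prod,abprod} in logarithmic form. What we add is a self-tuned step that pays for the movement of the average, and a betting rule that is financed by the spread of the iterates and takes risk according to the density of the gradients.

\section{Setup}
\subsection{Notation}
Norms are Euclidean, and $\Pi_C$ is the projection onto the closed convex set $C$. We write $\ell_t=\ln(et)$, so $1\le\ell_t\le t$ and $\ell_t/t$ is nonincreasing. The mean and the spread of the iterates are
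$$\xb_t=\frac1t\sum_{s\le t}\x_s,\qquad V_t=D^2+\sum_{s\le t}\|\x_s-\xb_t\|^2 .$$
For $\uu\in C$ put
$$V_T(\uu)=D^2+\sum_{t\le T}\|\x_t-\uu\|^2=V_T+T\|\uu-\xb_T\|^2.$$
With $\alpha_t=t/(t+1)$ and $\w_t=\x_{t+1}-\xb_t$, the usual recursions for mean and variance are
\begin{equation}\label{eq:mean}
\xb_{t+1}=\xb_t+\frac{\w_t}{t+1},\qquad V_{t+1}-V_t=\alpha_t\|\w_t\|^2\le D^2 .
\end{equation}
In particular, $D^2\le V_t\le tD^2$.

\subsection{Assumptions and Definitions}
The assumptions are those of \cite{source}. The algorithm is given only $C$ and $D$.

\medskip\noindent\textbf{Assumption 1:} $\|\nabla f_t(\x)\|\le G$ for all $t$ and all $\x\in C$.

\noindent\textbf{Assumption 2:} $C$ has diameter $D$, with $0<D<\infty$.

\noindent\textbf{Definition 1: Strong Convexity.} We call $f$ $\lambda$-strongly convex if, for all $\x,\uu\in C$,
$$f(\uu)\ge f(\x)+\ip{\nabla f(\x)}{\uu-\x}+\frac\lambda2\|\uu-\x\|^2.$$
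\textbf{Assumption 3:} Each $f_t$ is $\lambda$-strongly convex for a common $\lambda>0$.

\medskip\noindent Adding the inequality of Definition 1 to its copy with $\x$ and $\uu$ exchanged shows that $\lambda D\le2G$.

\medskip\noindent\textbf{Definition 2: Gradient Statistics.} Let $G_0=0$ and
$$G_t=\max_{s\le t}\|\g_s\|,\qquad Q_t=\sum_{s\le t}\|\g_s\|^2,\qquad \bar Q_t=\max\{Q_t,\ \ell_tG_t^2\},\qquad S_t=\sum_{s\le t}\frac{\|\g_s\|^2}{s},$$
$$M_t=\max_{s\le t}\frac{\bar Q_s}{s},\qquad A_t=\max_{s\le t}\frac{\ell_s\bar Q_s}{s},\qquad \Gamma_t=G_t^2\ln\Big(1+\frac{A_t}{G_t^2}\Big),\qquad \Lambda_t=S_t+\Gamma_t ,$$
with $\Gamma_t=0$ if $G_t=0$.

\medskip The function $x\ln(1+y/x)$ is nondecreasing in both arguments, so $\Gamma_t$ is nondecreasing in $t$. We also have
\begin{equation}\label{eq:basic}
M_t\le G_t^2,\qquad G_t^2/t\le A_t\le\ell_tM_t,\qquad \Gamma_t\le A_t,\qquad S_t\le\ell_tM_t .
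\end{equation}
The last inequality follows from $S_t=Q_t/t+\sum_{s<t}Q_s/(s(s+1))$.

\section{Algorithm}
The algorithm has two parts, a master and a bettor. The master keeps a sum $\bt_t$ of modified negative gradients and steps from $\xb_t$ in the direction of $\bt_t$. It chooses one part $\eta_t$ of the step size itself, and the bettor chooses the other part $\kappa_t$. The linear loss $h_t$ of the step is shared in proportion, and the bettor's share is $r_t$:
\begin{equation}\label{eq:share}
h_t=\alpha_t\ip{\gh_{t+1}}{\w_t},\qquad r_t=\frac{(t+1)\kappa_t}{\eta_t+(t+1)\kappa_t}\,h_t .
\end{equation}
Let $t_0$ be the first round with a nonzero gradient.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Master Algorithm}
\KwIn{$C$, $D$, any $\x_1=\y_1\in C$, $\bt_0=\mathbf 0$}
\For{$t=1,2,\dots$}{
Play $\x_t$ and observe $\g_t$\;
$\gc_t=(G_{t-1}/G_t)\,\g_t$, with $\gc_t=\mathbf 0$ if $G_t=0$\;
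Let $\gh_t$ be the projection of $\gc_t$ onto $\{\mathbf v:\ip{\mathbf v}{\y_t-\x_t}\ge0\}$, and set $\bt_t=\bt_{t-1}-\gh_t$\;
\eIf{$G_t=0$}{$\x_{t+1}=\y_{t+1}=\x_1$\;}{
If $t>t_0$, send $r_{t-1}$ to Algorithm 2\;
Get $\kappa_t$ from Algorithm 2\;
$\Psi_t=S_t+\max_{1\le s\le t}\|\bt_s\|^2/s$ and $\eta_t=\sqrt{V_t/\Psi_t}$\;
$\y_{t+1}=\xb_t+\dfrac{\eta_t+(t+1)\kappa_t}{t}\,\bt_t$ and $\x_{t+1}=\Pi_C(\y_{t+1})$\;
}}
\end{algorithm}

\noindent\textbf{Bettor:} The bettor works in phases. A phase that starts in round $\tau$ uses the constants $\ell=\ell_\tau$, $a=A_\tau/G_\tau^2$ and
\begin{equation}\label{eq:param}
b=\begin{cases}2\ln(1+a)&\text{if }a>8,\\ 1/\tau&\text{if }a\le8,\end{cases}
\qquad z=\ell e^{-b}+\ln(1+\ell),\qquad \beta=\frac{z}{18\sqrt{\tau\Gamma_\tau}} .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Betting Algorithm}
\For{$t=t_0,t_0+1,\dots$}{
\eIf{$t=t_0$ or $t\Gamma_t>2\tau\Gamma_\tau$}{
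Start a phase: set $\tau=t$, compute \eqref{eq:param}, and set $B_t=\sqrt{\Gamma_\tau V_\tau}/\ell^2$\;}{
$B_t=B_{t-1}^++\sqrt{\Gamma_\tau}\,(\sqrt{V_t}-\sqrt{V_{t-1}})$\;}
$E_t=\sqrt{\Gamma_\tau}\,(\sqrt{V_t}+8\ell D)$ and $\nu_t=b/E_t$\;
Send $\kappa_t=\dfrac{e^{\nu_tB_t}-1}{\nu_t}\cdot\dfrac{\beta^2}{\sqrt{1+\beta^2\|\bt_t\|^2}}$ to Algorithm 1\;
Receive $r_t$ and set $B_t^+=B_t-\nu_t^{-1}\ln(1+\nu_tr_t)$\;
}
\end{algorithm}

The number $B_t$ is the bettor's account. It receives a deposit whenever the iterates spread out. When $\nu_tB_t$ is small, the stake is proportional to $B_t$, as in ordinary coin betting. When gradients are dense, $b$ is large and the stake is exponential in $B_t$. A round takes one projection onto $C$ and $O(d)$ other operations.

\section{Regret Analysis}
Lemmas 1 to 6 hold for arbitrary vectors $\g_t$. We assume $T\ge t_0$, since otherwise all gradients vanish. Note that $\gh_t=\bt_t=\mathbf 0$ for $t\le t_0$.

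\subsection{Preliminaries}
\subsubsection*{Lemma 1}
For all $t\ge1$ and $\uu\in C$:
\begin{enumerate}
\item[(i)] $\ip{\g_t}{\x_t-\uu}\le\ip{\gh_t}{\x_t-\uu}+(G_t-G_{t-1})\|\x_t-\uu\|$.
\item[(ii)] $\|\gh_{t+1}\|\le G_t$, $\ \sum_{s\le t+1}\|\gh_s\|^2\le Q_t$, and $\sum_{s\le t+1}\|\gh_s\|^2/s\le S_t$.
\item[(iii)] If $t\ge t_0$ and $\kappa_t\ge0$, then
$$r_t\le\kappa_t\ip{\gh_{t+1}}{\bt_t},\qquad h_t-r_t\le\frac{\eta_t}{t+1}\ip{\gh_{t+1}}{\bt_t},\qquad r_t^2\le G_t^2(V_{t+1}-V_t).$$
\end{enumerate}
\textbf{Proof:} (i) We have $\|\g_t-\gc_t\|=G_t-G_{t-1}$. The vector $\gh_t-\gc_t$ is a nonnegative multiple of $\y_t-\x_t$, and $\ip{\y_t-\x_t}{\x_t-\uu}\ge0$ because $\x_t=\Pi_C(\y_t)$.

(ii) We have $\|\gh_s\|\le\|\gc_s\|\le G_{s-1}$ and $\|\gc_s\|^2=\|\g_s\|^2-(G_s^2-G_{s-1}^2)$. For nonincreasing weights $\omega_s\ge0$ this gives
$$\sum_{s\le t+1}\omega_s\|\gh_s\|^2\le\sum_{s\le t+1}\omega_s\|\g_s\|^2-\omega_{t+1}G_{t+1}^2\le\sum_{s\le t}\omega_s\|\g_s\|^2 .$$
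Take $\omega_s=1$ and $\omega_s=1/s$.

(iii) Since $\ip{\gh_{t+1}}{\y_{t+1}-\x_{t+1}}\ge0$,
$$h_t\le\alpha_t\ip{\gh_{t+1}}{\y_{t+1}-\xb_t}=\frac{\eta_t+(t+1)\kappa_t}{t+1}\ip{\gh_{t+1}}{\bt_t}.$$
The first two claims now follow from \eqref{eq:share}. The third follows from $|r_t|\le\alpha_tG_t\|\w_t\|$ and \eqref{eq:mean}. \done

\subsubsection*{Lemma 2}
Let $t$ belong to the phase that starts at $\tau$. Then
$$z\ge1,\qquad bG_t^2\le8\Gamma_\tau,\qquad \nu_tG_tD\le\tfrac12,\qquad \beta G_t\le\tfrac12,\qquad \beta^2Q_t\le z/8 .$$
\textbf{Proof:} Within the phase $t\Gamma_t\le2\tau\Gamma_\tau$, so $t\le2\tau$ and $\Gamma_t\le2\Gamma_\tau$. From $G_\tau^2\ln(1+A_t/G_\tau^2)\le\Gamma_t\le2G_\tau^2\ln(1+a)$ we get
\begin{equation}\label{eq:A}
1+A_t/G_\tau^2\le(1+a)^2 .
\end{equation}
By \eqref{eq:basic}, $a\le\ell$, so $b\le2\ell$. Also $z\le2\ell$. We prove the first two claims, together with $e^{-b}A_t\le19\Gamma_t$, by cases.

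\emph{Case $a>8$.} Here $z\ge\ln9>1$. If $G_t^2\ge4G_\tau^2$, then $\Gamma_t\ge4G_\tau^2\ln(1+a/4)>2\Gamma_\tau$, because $(1+a/4)^2>1+a$. This is impossible, so $bG_t^2\le4bG_\tau^2=8\Gamma_\tau$. By \eqref{eq:A}, $e^{-b}A_t\le G_\tau^2\le\Gamma_t$.

\emph{Case $a\le8$.} Here $z\ge e^{-1}+\ln2>1$. By \eqref{eq:basic}, $\Gamma_t\ge G_t^2\ln(1+1/t)\ge G_t^2/(2t)$, so $bG_t^2\le2t\Gamma_t/\tau\le4\Gamma_\tau$. By \eqref{eq:A}, $A_t/G_t^2\le80$. Since $x\le19\ln(1+x)$ on $[0,80]$, we get $A_t\le19\Gamma_t$.

In both cases $bG_t\le\sqrt{8b\Gamma_\tau}\le4\sqrt{\ell\Gamma_\tau}$. As $E_t\ge8\ell D\sqrt{\Gamma_\tau}$, the third claim follows.

Next, $A_t/G_t^2\le\ell_t$ and concavity of the logarithm give $A_t\ln(1+\ell_t)/\ell_t\le\Gamma_t$. Using $\bar Q_t\le tA_t/\ell_t$ and $\ell\le\ell_t$,
$$z\bar Q_t\le t\Big(e^{-b}A_t+\frac{A_t\ln(1+\ell_t)}{\ell_t}\Big)\le20\,t\Gamma_t\le40\,\tau\Gamma_\tau .$$
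Hence $\beta^2Q_t\le40z/324\le z/8$. Finally, $z^2G_t^2\le2z\ell G_t^2\le2z\bar Q_t$, so $\beta^2G_t^2\le80/324<1/4$. \done

\medskip Within a phase we use the notation
$$N(\bt)=\sqrt{1+\beta^2\|\bt\|^2},\qquad q_t=\ip{\gh_{t+1}}{\nabla N(\bt_t)},\qquad \psi(\xi)=\ln(1-e^{-\xi})\quad(\xi>0).$$
We have $\|\nabla N\|\le\beta$ and $\nabla^2N\preceq\beta^2I$. In particular $|q_t|\le\beta\|\gh_{t+1}\|\le1/2$.

\subsubsection*{Lemma 3}
The algorithm is well defined, and $B_t$, $B_t^+$ and $\kappa_t$ are positive for all $t\ge t_0$. Moreover,
$$\psi(\nu_tB_t^+)\ge\psi(\nu_tB_t)+\ln(1-q_t),\qquad r_t\le B_t-B_t^++\nu_tr_t^2 .$$
\textbf{Proof:} Suppose inductively that $B_t>0$. Then $\kappa_t>0$, and Lemmas 1(iii) and 2 give $|\nu_tr_t|\le\nu_tG_tD\le1/2$. So $B_t^+$ is defined. Lemma 1(iii) also gives $\nu_tr_t\le(e^{\nu_tB_t}-1)q_t$. Therefore
$$1-e^{-\nu_tB_t^+}=1-e^{-\nu_tB_t}(1+\nu_tr_t)\ge(1-e^{-\nu_tB_t})(1-q_t)>0 .$$
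This proves the first inequality and $B_t^+>0$, and hence $B_{t+1}>0$. The second inequality follows from $x\le\ln(1+x)+x^2$ for $|x|\le1/2$. \done

\subsection{Master Regret}
The next lemma reduces the problem to bounding the bettor's total loss and the size of $\bt_t$.

\subsubsection*{Lemma 4}
For every $\uu\in C$,
$$\sum_{t=1}^T\ip{\gh_t}{\x_t-\uu}\le3\sqrt{\Psi_TV_T(\uu)}+\sum_{t=t_0}^{T-1}r_t .$$
\textbf{Proof:} Put $L_t=\sum_{s\le t}\ip{\gh_s}{\x_s-\xb_t}$, $\m_t=\bt_t/t$ and $Z_t=\|\bt_t\|^2/t$. Then $L_{t_0}=Z_{t_0}=0$. Expanding with \eqref{eq:mean} gives the identities
\begin{align*}
L_{t+1}-L_t&=h_t+\alpha_t\ip{\m_t}{\w_t},\\
\frac{2\ip{\gh_{t+1}}{\bt_t}}{t+1}&=\frac{\|\gh_{t+1}\|^2}{t+1}+Z_t-Z_{t+1}-\alpha_t\|\m_t\|^2 .
\end{align*}
Combine them with Lemma 1(iii) and with $\ip{\m_t}{\w_t}-\frac{\eta_t}2\|\m_t\|^2\le\|\w_t\|^2/(2\eta_t)$. This gives
$$L_{t+1}-L_t\le r_t+\frac12\left(\frac{\eta_t\|\gh_{t+1}\|^2}{t+1}+\frac{V_{t+1}-V_t}{\eta_t}+\eta_t(Z_t-Z_{t+1})\right).$$
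We sum each of the three terms in parentheses over $t_0\le t<T$. Recall that $(v'-v)/\sqrt{v'}\le2(\sqrt{v'}-\sqrt v)$ for $0\le v<v'$.

For the first term, Lemma 1(ii) gives $\Psi_t\ge\sum_{s\le t+1}\|\gh_s\|^2/s$, so the sum is at most $2\sqrt{\Psi_TV_T}$. For the second term, $V_t\ge V_{t+1}-D^2$. Applying the same inequality to the sequence $V_t-D^2$ bounds this sum by $2\sqrt{\Psi_TV_T}$ as well. For the third term, we sum by parts and use that $\Psi_t$ is nondecreasing and at least $Z_t$:
$$\sum_{t=t_0}^{T-1}\eta_t(Z_t-Z_{t+1})\le\sum_{t=t_0+1}^{T-1}(\eta_t-\eta_{t-1})Z_t\le\sum_{t=t_0+1}^{T-1}\frac{\sqrt{V_t}-\sqrt{V_{t-1}}}{\sqrt{\Psi_t}}Z_t\le\sqrt{\Psi_TV_T}.$$
Thus $L_T\le\sum_tr_t+\frac52\sqrt{\Psi_TV_T}$. Finally,
$$\sum_{t=1}^T\ip{\gh_t}{\x_t-\uu}=L_T+\ip{\bt_T}{\uu-\xb_T}\le L_T+\sqrt{\Psi_T\,T\|\uu-\xb_T\|^2}.$$
The claim follows by Cauchy--Schwarz, since $(5/2)^2+1<9$. \done

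\subsection{Bettor Regret}
\subsubsection*{Lemma 5}
The bettor's total loss satisfies
$$\sum_{t=t_0}^{T-1}r_t\le27\sqrt{\Gamma_TV_T}.$$
\textbf{Proof:} Consider a phase with start $\tau<T$, and let $t'$ be its last round before $T$. Since $E_t\ge\sqrt{\Gamma_\tau V_{t+1}}$, Lemmas 1(iii) and 2 give
$$\nu_tr_t^2\le\frac{bG_t^2(V_{t+1}-V_t)}{E_t}\le16\sqrt{\Gamma_\tau}\,(\sqrt{V_{t+1}}-\sqrt{V_t}).$$
We sum the second inequality of Lemma 3, include the deposits, and drop $-B_{t'}^+<0$:
$$\sum_{t=\tau}^{t'}r_t\le B_\tau+17\sqrt{\Gamma_T}\,(\sqrt{V_{t'+1}}-\sqrt{V_\tau}).$$
Over all phases, the last term sums to at most $17\sqrt{\Gamma_TV_T}$.

It remains to add up the initial accounts $B_\tau$. Fix $j\ge1$ and consider the phases with $e^{j-1}\le\tau<e^j$. For these $\ell_\tau\ge j$. The product $\tau\Gamma_\tau$ at least doubles from one phase to the next, so their values of $\sqrt{\tau\Gamma_\tau}$ sum to at most $(2+\sqrt2)\sqrt{e^j\Gamma_T}$. Their values of $\sqrt{\Gamma_\tau}$ therefore sum to at most $(2+\sqrt2)\sqrt{e\Gamma_T}$. It follows that
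$$\sum_\tau B_\tau\le(2+\sqrt2)\sqrt{e\Gamma_TV_T}\sum_{j\ge1}j^{-2}\le10\sqrt{\Gamma_TV_T}.$$
Adding the two bounds proves the lemma. \done

\medskip The next lemma rests on the fact that $\psi$ is negative. Growth of $\|\bt_t\|$ raises $\psi(\nu_tB_t)$, so this growth must be limited.

\subsubsection*{Lemma 6}
For every $t\ge t_0$ we have $\|\bt_{t+1}\|\le431\sqrt{t\Gamma_t}$. Consequently $\Psi_T\le S_T+431^2\,\Gamma_T$.

\medskip\noindent\textbf{Proof:} Let $t$ belong to the phase that starts at $\tau$. We first bound the effect of a deposit together with the change of $\nu$. For $\tau\le s<t$ and $E\in[E_s,E_{s+1}]$, put
$$\xi(E)=\frac{b\,(B_s^++E-E_s)}{E}>0.$$
This path runs from $\nu_sB_s^+$ to $\nu_{s+1}B_{s+1}$. Along it,
$$\frac{d\,\psi(\xi(E))}{d\ln E}=\frac{b-\xi}{e^\xi-1}\ge-e^{-b},$$
because $e^\xi-1\ge e^\xi-e^b\ge e^b(\xi-b)$. Integrating, and using Lemma 3 in each round, we obtain
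\begin{equation}\label{eq:pot}
0\ge\psi(\nu_tB_t^+)\ge\psi(\nu_\tau B_\tau)-e^{-b}\ln\frac{E_t}{E_\tau}+\sum_{s=\tau}^t\ln(1-q_s).
\end{equation}
We bound the three terms on the right in turn.

Since $E_\tau\le9\ell\sqrt{\Gamma_\tau V_\tau}$, we have $\nu_\tau B_\tau\ge b/(9\ell^3)$. Also $-\psi(\xi)\le\ln(1+1/\xi)$. Hence
$$-\psi(\nu_\tau B_\tau)\le\ln(1+9\ell^3)+\max\{0,\ln(1/b)\}\le5\ln(1+\ell)+3\ell e^{-b}.$$
For the last step, the maximum is zero if $a>8$, and it equals $\ln\tau\le\ell\le3\ell e^{-b}$ if $a\le8$.

Next, $E_t/E_\tau\le\sqrt{V_t/V_\tau}\le\sqrt{2\tau}$, so $e^{-b}\ln(E_t/E_\tau)\le\ell e^{-b}/2$. Thus \eqref{eq:pot} gives $\sum_{s=\tau}^t\ln(1-q_s)\le5z$.

Lastly, the Hessian bound gives $N(\bt_{s+1})\le N(\bt_s)-q_s+\frac12\beta^2\|\gh_{s+1}\|^2$. Therefore
$$\ln(1-q_s)\ge-q_s-q_s^2\ge N(\bt_{s+1})-N(\bt_s)-\tfrac32\beta^2\|\gh_{s+1}\|^2 .$$
Sum over $s$ and use $\beta\|\bt\|\le N(\bt)\le1+\beta\|\bt\|$. By Lemmas 1(ii) and 2,
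$$\beta\big(\|\bt_{t+1}\|-\|\bt_\tau\|\big)\le5z+1+\tfrac32\beta^2Q_t\le7z .$$
That is, $\|\bt_{t+1}\|\le\|\bt_\tau\|+126\sqrt{\tau\Gamma_\tau}$. We add this inequality over the current phase and all earlier ones. Since $\bt_{t_0}=\mathbf 0$ and $\tau\Gamma_\tau$ at least doubles between phases, $\|\bt_{t+1}\|\le126(2+\sqrt2)\sqrt{t\Gamma_t}\le431\sqrt{t\Gamma_t}$. \done

\subsection{Total Regret}
Lemmas 4, 5 and 6 bound $\sum_t\ip{\gh_t}{\x_t-\uu}$ by $(3\sqrt{S_T}+1320\sqrt{\Gamma_T})\sqrt{V_T(\uu)}$. Let $c=1321$; we have not tried to make this constant small. With Lemma 1(i) we get, for every sequence of vectors $\g_t$, every $T$ and every $\uu\in C$,
\begin{equation}\label{eq:linear}
\sum_{t=1}^T\ip{\g_t}{\x_t-\uu}\le c\sqrt{\Lambda_T\Big(D^2+\sum_{t=1}^T\|\x_t-\uu\|^2\Big)}+\sum_{t=1}^T(G_t-G_{t-1})\|\x_t-\uu\| .
\end{equation}

\subsubsection*{Theorem 1}
Under Assumptions 1 to 3, Algorithm 1 satisfies, for every $T$,
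$$R_T\le\frac{c^2}{2\lambda}\left(\sum_{t=1}^T\frac{\|\g_t\|^2}{t}+G_T^2\ln\Big(1+\frac{A_T}{G_T^2}\Big)\right)+G_TD+D\min\big\{G,\ c\sqrt{\Lambda_T}\big\}.$$
In particular, \eqref{eq:intro} holds.

\medskip\noindent\textbf{Proof:} Let $\uu$ be the best decision in hindsight and let $Y=\sum_t\|\x_t-\uu\|^2$. By strong convexity and \eqref{eq:linear},
$$R_T\le c\sqrt{\Lambda_T(D^2+Y)}-\frac\lambda2Y+G_TD .$$
By AM--GM, the first two terms add up to at most $c^2\Lambda_T/(2\lambda)+\lambda D^2/2$, and $\lambda D^2/2\le GD$. If we first use $\sqrt{D^2+Y}\le D+\sqrt Y$, we get the bound $c^2\Lambda_T/(2\lambda)+cD\sqrt{\Lambda_T}$ instead. Equation \eqref{eq:intro} follows from \eqref{eq:basic} and the monotonicity of $x\ln(1+y/x)$. \done

\medskip\noindent\textbf{Remark (earlier bounds follow):} With $G_\infty=\max_{t,i}|g_{t,i}|>0$, Appendix C shows that
\begin{equation}\label{eq:compare}
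\Lambda_T\le5\min\left\{G_T^2\ln\Big(1+\frac{Q_T}{G_T^2}\Big),\ \ G_\infty^2\sum_{i=1}^d\ln\Big(1+\frac{\sum_tg_{t,i}^2}{G_\infty^2}\Big)\right\}.
\end{equation}
The first expression recovers the strongly convex bounds of \cite{maler,yang}. The second gives a bound of the SC-Adagrad form pursued in \cite{source}, without per-coordinate step sizes.

\medskip\noindent\textbf{Remark (the gain can be polynomial):} Let $G$ and $D$ be constants. Suppose that $\|\g_t\|=1$ when $m$ divides $t$, and that $\g_t=\mathbf 0$ otherwise. Then $M_T\le\ell_T/m$, so $R_T=O(\ell_T^2/(m\lambda)+1)$. For $m=1/\lambda=\sqrt T$ this is $O(\log^2T)$. Any bound containing $G_T^2/\lambda$ has order at least $\sqrt T$ here, and the convex bound $D\sqrt{Q_T}$ has order $T^{1/4}$.

\subsection{Lower Bound}
The term $\Gamma_T/\lambda$ is absent from the bound of tuned OGD. It cannot be removed when $\lambda$ is unknown, even in one dimension.

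\subsubsection*{Theorem 2}
There are absolute constants $c_0,n_0>0$ with the following property. Let $n,T$ be integers with $\max\{n_0,\ell_T^6\}\le n\le T/2$, and put $\rho=n/T$. Consider any deterministic learner on $C=[-1,1]$ that observes $f_t(x_t)$ and $f_t'(x_t)$, and that may know $n$ and $T$. Then there are $\lambda>0$ and losses satisfying Assumptions 1 and 3 with $G=2$, for which
$$S_T\le3\rho,\qquad M_T\le3\rho,\qquad\Gamma_T\le3\ln(1+\rho\ell_T),$$
and yet
$$R_T>\frac{c_0\ln(1+\rho\ln n)}{2\lambda}\ge\frac{n^{1/4}}2 .$$

The proof is in Appendix A. If $n\ge T^\varepsilon$ for a fixed $\varepsilon>0$, the lower bound matches Theorem 1 up to a constant factor. It is also polynomially larger than the additive term $GD$. Against the same adversary, tuned OGD has regret at most $3\rho/(2\lambda)$. Relative to this guarantee, not knowing $\lambda$ costs a factor of order $\ln(1+\rho\ln T)/\rho$. This factor is $\log\log T$ for dense gradients and $\log T$ for $\rho\le1/\ln T$.

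\subsection{Unbounded Noisy Gradients}
Now let $\g_t$ be a random estimate of the gradient. Write $\E_t$ for the expectation given the past, $\x_t$ and $f_t$. Assumption 1 applies only to the true gradients.

\subsubsection*{Theorem 3}
Let Assumptions 1 to 3 hold. Suppose that $\E_t\g_t=\nabla f_t(\x_t)$ and $\E_t\|\g_t\|^p\le\sigma^p$ for some $p>2$ and $\sigma\ge G$. Then, for every fixed $\uu\in C$, Algorithm 1 satisfies
$$\E\sum_{t=1}^T\big(f_t(\x_t)-f_t(\uu)\big)\le c_p\,\frac{\sigma^2\ln(eT)}{\lambda},$$
where $c_p$ depends only on $p$. For $p=2$ the bound holds with $\ln^3(eT)$ in place of $\ln(eT)$.

\medskip The proof is in Appendix B. For $p>2$ this is the rate of tuned OGD, attained without knowing $\lambda$, $\sigma$ or $p$. Bounds in terms of $G_T^2$ give only polynomial regret here, since $\E G_T^2$ can have order $\sigma^2T^{2/p}$.

\section{Conclusion and Future Work}
A learner that does not know $\lambda$ can match the data-dependent bound of tuned OGD up to a constant factor and an additive $O(\Gamma_T/\lambda+GD)$. The term $\Gamma_T/\lambda$ is necessary for deterministic learners. Our lower bound does not cover randomized learners facing an oblivious adversary. We also do not know whether Theorem 3 holds with a single logarithm at $p=2$, or whether Theorem 1 can be combined with optimal guarantees for convex and exp-concave losses. Practical use would require much smaller constants.

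\appendix
\section{Proof of the Lower Bound}
We use the reverse Chernoff bound of \cite{klein}: a sum of $n$ independent uniform signs is at least $v$ with probability at least $\exp(-9v^2/(2n))$, provided that $\sqrt{6n}\le v\le n/2$. Playing a large deviation of a random walk against the learner's guarantee at the origin is an idea from lower bounds for unconstrained learning \cite{streeter}. In our setting the loss allowed at the origin grows with the learner's own bets. Step 2 deals with this.

Let $c_1=e^{-6}/615$ and $c_0=c_1/8$, and put
$$K=c_0\ln(1+\rho\ln n),\qquad k=\max\{1,\sqrt K\},\qquad\lambda_0=Kn^{-1/4}.$$
By concavity, $K\ge c_0\rho\ln(1+\ln n)$. We may therefore take $n_0$ so large that
$$\rho\le K\le\rho\ln n,\qquad k\le n^{1/4},\qquad3\sqrt{n\ln n}\le n/2,\qquad6n^{-1/4}\le n^{-1/5}.$$
Since $n\ge\ell_T^6$, we also have $\lambda_0^2\ell_T\le\rho^2$, and so $\lambda_0\le1/2$.

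\medskip\noindent\textbf{The adversary.} For $t\le T-n$ let $g_t=\lambda_0x_t$. In the last $n$ rounds let $g_t\in\{-1,1\}$. For $\lambda\in(0,\lambda_0]$ define
$$f_t(x)=g_t(x-x_t)+\frac\lambda2(x-x_t)^2 .$$
These losses are $\lambda$-strongly convex, and $|f_t'|\le2$ on $C$. The learner observes the value $0$ and the derivative $g_t$. Its decisions thus depend on the signs, but not on $\lambda$.

For every choice of signs, $Q_t/t\le S_T\le\lambda_0^2\ell_T+2n/T\le3\rho$. The quantity $\ell_tG_t^2/t$ is at most $\lambda_0^2\le\rho$ for $t\le T-n$, and at most $2\ell_T/T\le2\rho$ afterwards. So $M_T\le3\rho$. As $G_T=1$, we get $\Gamma_T\le3\ln(1+\rho\ell_T)$. Also $K/(2\lambda)\ge n^{1/4}/2$.

Suppose that the theorem fails. Then, for all signs, all $\lambda\in(0,\lambda_0]$ and all $u\in[-1,1]$,
\begin{equation}\label{eq:contra}
\sum_{t=1}^Tg_t(x_t-u)\le\frac\lambda2\sum_{t=1}^T(x_t-u)^2+\frac K{2\lambda}.
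\end{equation}
Draw the signs independently and uniformly, and define
$$W=-\sum_{t>T-n}g_tx_t,\qquad U=\sum_{t>T-n}x_t^2,\qquad X=\max\{W,\ \sqrt U,\ n^{1/4}/k\}.$$

\noindent\textbf{Step 1: a lower bound on the tail of $X$.} The sum $\sum_{t\le T-n}g_t$ is deterministic. Let $s\in\{-1,1\}$ be its sign, with $s=1$ if it vanishes. Consider the event $s\sum_{t>T-n}g_t\ge3\sqrt{KT}$. Since $n\le KT\le n\ln n$, the reverse Chernoff bound gives it probability at least $e^{-41K/\rho}$.

On this event apply \eqref{eq:contra} with $u=-s$ and $\lambda=K/(2\sqrt{KT})\le\lambda_0$. The left side is at least $-W+3\sqrt{KT}$, and the right side is at most $2\sqrt{KT}$. So $W\ge\sqrt{KT}\ge\sqrt n$, and
\begin{equation}\label{eq:low}
\Pr(X\ge\sqrt n)\ge e^{-41K/\rho}.
\end{equation}

\noindent\textbf{Step 2: an upper bound on the tail of $X$.} Apply \eqref{eq:contra} with $u=0$ and $\lambda=K/(kX)\le\lambda_0$. The first $T-n$ rounds can be dropped, because $(\lambda_0-\lambda/2)x_t^2\ge0$. Hence, for all signs,
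$$-W\le\frac{KU}{2kX}+\frac{kX}2\le kX .$$
Fix $y\ge y_0:=6n^{1/4}$ and put $\zeta=6k/y\le1$. Each $x_t$ depends only on earlier signs, so the product
$$P=\prod_{t>T-n}\frac{e^{\zeta g_tx_t}}{\cosh(\zeta x_t)}$$
has mean one. Since $\ln\cosh v\ge v^2/3$ for $|v|\le1$, we have $P\le\exp(-\zeta W-\zeta^2U/3)$. There are two cases.
\begin{itemize}
\item If $X\le y$, then $P\le e^{6k^2X/y}\le1+e^{6k^2}X/y$, by convexity.
\item If $X>y$, then $\zeta X>6k$, and $X$ equals $W$ or $\sqrt U$. If $X=W$, then $P\le e^{-\zeta X}$. If $X=\sqrt U$, then $P\le e^{\zeta X(k-\zeta X/3)}$. Either way $P\le1/2$.
\end{itemize}
Taking expectations yields
$$y\Pr(X>y)\le2e^{6k^2}\,\E[X\mathbf 1_{X\le y}].$$
The function $\mu(y)=\E\min\{X,y\}$ is piecewise linear. Away from its break points, $\mu'(y)=\Pr(X>y)$ and $\E[X\mathbf 1_{X\le y}]=\mu(y)-y\mu'(y)$. The last display therefore says that
$$y\mu'(y)\le(1-\gamma)\mu(y),\qquad\text{where }\gamma=\frac1{1+2e^{6k^2}}\ge\frac{e^{-6-6K}}3 .$$
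Integrating from $y_0$, where $\mu(y_0)\le y_0$, gives $\mu(y)/y\le(y_0/y)^\gamma$. At $y=\sqrt n$ we obtain
\begin{equation}\label{eq:up}
\Pr(X\ge\sqrt n)\le\frac{\mu(\sqrt n)}{\sqrt n}\le(6n^{-1/4})^\gamma\le n^{-\gamma/5}.
\end{equation}

\noindent\textbf{Step 3: contradiction.} Inequalities \eqref{eq:low} and \eqref{eq:up} imply $Ke^{6K}\ge c_1\rho\ln n$. On the other hand, since $7c_0\le1$,
$$Ke^{6K}\le e^{7K}-1=(1+\rho\ln n)^{7c_0}-1\le7c_0\,\rho\ln n<c_1\rho\ln n .$$
This contradiction proves Theorem 2. \done

\section{Proof for Unbounded Noisy Gradients}
Let $e_t=G_t-G_{t-1}$. We take expectations in \eqref{eq:linear}, replace $e_t$ by $\E_te_t$, and apply AM--GM to each of the two terms on the right. Each term produces $\frac\lambda4\sum_t\|\x_t-\uu\|^2$, and strong convexity cancels both. This leaves
$$\E\sum_{t=1}^T\big(f_t(\x_t)-f_t(\uu)\big)\le\frac{c^2}\lambda\E\Lambda_T+\frac{\lambda D^2}4+\frac1\lambda\E\sum_{t=1}^T(\E_te_t)^2 .$$
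The middle term is at most $\sigma^2/\lambda$, because $\lambda D\le2\sigma$.

For the last term, note that $G_t=\|\g_t\|$ whenever $e_t>0$. By Cauchy--Schwarz and $x^2\le-\ln(1-x)$ on $[0,1)$,
$$(\E_te_t)^2\le\E_t\big[(\sigma+\|\g_t\|)^2\big]\;\E_t\Big[\frac{e_t^2}{(\sigma+G_t)^2}\Big]\le4\sigma^2\,\E_t\ln\frac{\sigma+G_t}{\sigma+G_{t-1}} .$$
Since $\E G_T\le\sigma\sqrt T$, Jensen's inequality gives $\E\sum_t(\E_te_t)^2\le4\sigma^2\ln(1+\sqrt T)$.

It remains to bound $\E\Lambda_T$. By \eqref{eq:basic}, $\Lambda_T\le2\ell_TM_T$. For $p=2$ we use $M_T\le\ell_TS_T$ and $\E S_T\le\sigma^2\ell_T$, which gives the claim.

For $p>2$ we show that $\E M_T\le c_p'\sigma^2$. We may assume $p\le4$. Consider the martingale $Y_t=\sum_{s\le t}(\|\g_s\|^2-\E_s\|\g_s\|^2)/s$. As $1<p/2\le2$, Burkholder's inequality gives
$$\E\max_{t\le T}|Y_t|^{p/2}\le c_p''\sum_{t\le T}\E|Y_t-Y_{t-1}|^{p/2}\le4c_p''\,\sigma^p\sum_{t\ge1}t^{-p/2}.$$
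Summation by parts gives $Q_t/t\le\sigma^2+Y_t-\frac1t\sum_{s<t}Y_s\le\sigma^2+2\max_s|Y_s|$. This bounds $\E\max_tQ_t/t$ by a constant times $\sigma^2$. Since $\ell_t/t$ is nonincreasing, we also have
$$\E\max_{t\le T}\frac{\ell_tG_t^2}t=\E\max_{t\le T}\frac{\ell_t\|\g_t\|^2}t\le\sigma^2\Big(\sum_{t\ge1}(\ell_t/t)^{p/2}\Big)^{2/p}.$$
Both series converge, which proves Theorem 3. \done

\section{Proof of the Comparison with Earlier Bounds}
We have $\Lambda_T\le S_T+A_T$. The quantity $S_T$ is additive over coordinates, $A_T$ is subadditive, and both are homogeneous of degree two in the gradients. So both parts of \eqref{eq:compare} follow once we show that $S_T+A_T\le5\ln(1+Q_T)$ whenever all $\|\g_t\|\le1$.

In this case $1+Q_t\le2t$, so
$$S_T\le2\sum_{t\le T}\frac{Q_t-Q_{t-1}}{1+Q_t}\le2\ln(1+Q_T).$$
Next, $\ell_tQ_t/t\le\ell_t\min\{t,Q_T\}/t$. This is at most $Q_T$ if $Q_T\le1$, and at most $\ln(eQ_T)$ otherwise. In both cases it is at most $2\ln(1+Q_T)$. Finally, $\ell_t^2G_t^2/t\le\frac4e\min\{1,Q_T\}\le3\ln(1+Q_T)$. Hence $A_T\le3\ln(1+Q_T)$. \done

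\end{document}
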